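# Query Induction with the Most Aggressive Pruning Strategy Can Be Doubly Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

Niehren, Champavère, Gilleron, and Lemay learn node selecting queries from pruned trees. Their hypotheses are deterministic tree automata that accept pruned trees only. Their experiments suggest choosing the most aggressive pruning strategy under which the target query is stable. We determine the worst-case price of this rule on ranked trees. For a fixed schema, we construct $n$-state queries that their algorithm learns from polynomially many examples without pruning. Each has a most aggressive stabilizing strategy for this schema, and with that strategy the algorithm needs doubly exponentially many examples. The smallest correct hypothesis then has $2^{(1+o(1))2^n/\sqrt{2\pi n}}$ states, which is asymptotically the largest possible exponent for queries with least certificates. The lower bound on states extends to every stabilizing strategy for the schema, unless it leaves arbitrarily large documents with bounded certificates entirely unpruned. For downward XPath queries with negation, the number of states is triply exponential in the worst case.

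**Keywords:** XML information extraction, pruning strategies, tree automata, grammatical inference, lower bounds

## 1. Introduction

In query induction, a user annotates some nodes of XML documents, and a learner infers a query that agrees with the annotations. Most of a document is usually irrelevant to the selection of a given node. For instance, the query `//order[paid]/item` selects an item because of its label, its parent, and one sibling. A pruning strategy removes irrelevant subtrees before learning starts. A query is *stable* under the strategy if what remains always justifies the selection.

Niehren et al. (2013) proved that, for any fixed regular pruning function, stable regular queries are learnable in polynomial time from polynomially many examples. The number of examples is measured against the *target automaton*, which recognizes the pruned positive examples. They compared four strategies experimentally, and concluded that the most aggressive strategy preserving stability should be preferred. They also asked whether suitable strategies could be learned, possibly from a user who marks the relevant nodes.

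This suggests improving their method by fitting the strategy to the query, so that exactly the irrelevant nodes disappear. Could the polynomial guarantee survive when it is measured against an automaton for the query itself? We show that it fails by exactly two exponentials.

For illustration, think of a token on $n$ places, half of which are winning. A document lists permutations of the places, to be applied from the bottom up. Its root is selected if the token ends on a winning place. Some entries of the list carry a number, which says how far to rotate each of two fixed halves. This number is irrelevant precisely when the places that lead to a win from that entry form one of the two halves. An automaton for the query only has to follow the token. An automaton for the pruned examples must also verify that every remaining number is relevant. Since it has not yet seen the upper part of the document, it must remember an arbitrary family of sets of places.

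**Contributions.** All results concern ranked trees and compare strategies for the same schema. A hypothesis is a deterministic tree automaton that accepts only trees produced by the pruning function, as in the algorithm of Niehren et al.

1. For a fixed schema, we construct $n$-state queries $Q_n$ that have a most aggressive stabilizing strategy. Without pruning, their algorithm identifies $Q_n$ from polynomially many examples. With that strategy it needs doubly exponentially many, however large and well chosen they are. For $n=10$ it needs more than $10^{28}$ (Theorem 14).

2. For this schema and queries with least certificates, we show that the worst-case number of hypothesis states is $2^{(1+o(1))2^n/\sqrt{2\pi n}}$ (Corollary 12). A doubly exponential upper bound holds for all regular queries under a suitable maximal strategy (Theorem 6).

3. We show that approximate pruning does not avoid the lower bound on states. A stabilizing strategy that avoids it must prune nothing at all in infinitely many documents with certificates of bounded size. The same holds for deterministic automata defining the pruning function (Theorem 11).

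4. We show that, under the most aggressive strategy, small hypotheses already fail on almost all documents from a simple distribution on documents of polynomial size, unless they select every root (Theorem 15).

5. We prove triply exponential upper and lower bounds on hypothesis states for downward XPath with negation, over growing signatures (Theorem 17).

These results limit the extension of the learnability theorem to strategies that depend on the query. They are compatible with that theorem, which fixes the strategy, and they do not apply to learners that disregard the pruning.

**Outline.** Section 2 recalls the framework, and Section 3 gives the upper bounds. Section 4 provides a criterion for lower bounds, which Section 5 applies to the queries $Q_n$. Section 6 derives the consequences for learning. Section 7 treats XPath, and Section 8 concludes. The appendix contains one remaining construction.

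**Related Work.** Pruning was used for query induction by Carme et al. (2007) and Raeymaekers et al. (2008). Stability, aggressiveness, and the learning algorithm studied here are due to Niehren et al. (2013). Their bounds take an automaton for the pruning function as given. We know of no earlier lower bound on the price of choosing the strategy aggressively.

Minimal certificates are the tree analogue of prime implicants. Hayase and Imai (1998) compare decision diagrams for a monotone function and for its prime implicants, and show that the former can be exponentially large when there are few prime implicants. Cuartas Granada et al. (2026) show that one word accepted by a finite automaton may have exponentially many minimal explanations. In our main example, every selected node has exactly one.

Antichains of sets of states are a known source of upper bounds by Dedekind numbers. They are used by Jirásková and Shallit (2012), by Karandikar et al. (2016) for subword interiors, and by Marcus and Törmä (2021) for winning sets. The last two papers also prove doubly exponential lower bounds for their operations. Like Marcus and Törmä, we build a family of sets with gadgets and then test for one member. What is specific here is a realization of this scheme with no auxiliary states and with unique minimal certificates, and its transfer to the number of examples. Theorem 15 adapts the idea behind the space lower bound for approximate membership testers of Carter et al. (1978).

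## 2. Schemas, Certificates, and Hypotheses

We recall the definitions of Niehren et al. (2013) and add some terminology. References to their numbered statements follow the first HAL version.

### 2.1 Pruned Trees and Stable Queries

A *schema* $D$ is a deterministic bottom-up tree automaton over a ranked signature $\Sigma$. Its state set is $X$, and we assume that every state is reached by some tree. Trees accepted by $D$ are *valid*. A *pruned tree* may also have leaves labeled in $X$, called *holes*. Its other nodes are *kept*. We write $D(s)$ for the state of a pruned tree $s$, where a hole evaluates to its label.

We write $s\le s'$ if $s$ is obtained from $s'$ by replacing some subtrees by their states. A *completion* of $s$ is a tree $t\ge s$ without holes. The root of a tree is denoted by $\varepsilon$.

A query $Q$ maps each valid tree $t$ to a set $Q(t)$ of its nodes. A *pruning strategy* $\sigma$ maps each valid tree $t$ and node $\nu$ to a pruned tree $\sigma(t,\nu)\le t$ that keeps $\nu$. The strategy $\mathit{id}$ keeps everything, and $\textit{path-only}_D$ keeps only the path to $\nu$.

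**Definition 1** *A certificate for $\nu\in Q(t)$ is a pruned tree $s\le t$ that keeps $\nu$, such that $\nu\in Q(t')$ for every completion $t'$ of $s$. A strategy $\sigma$ stabilizes $Q$ if $\sigma(t,\nu)$ is a certificate whenever $\nu\in Q(t)$. It is maximal for $Q$ if these certificates are $\le$-minimal. The query has least certificates if every selected node has a $\le$-least certificate.*

If $Q$ has least certificates, let $\sigma_Q$ return the least certificate at selected nodes and agree with $\textit{path-only}_D$ elsewhere. Every stabilizing strategy $\sigma$ for $D$ satisfies $\sigma_Q(t,\nu)\le\sigma(t,\nu)$ for all $t$ and $\nu$. So $\sigma_Q$ is the most aggressive of them, in the sense of Niehren et al. (Definition 3).

Our lower bounds on states need only a much weaker assumption than maximality.

**Definition 2** *A strategy $\sigma$ is idle for $Q$ if, for some constant $\kappa$, there are infinitely many pairs $(t,\nu)$ such that $\nu\in Q(t)$ has a certificate with at most $\kappa$ nodes and yet $\sigma(t,\nu)=t$.*

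A maximal strategy is not idle, since it returns $t$ only when $t$ is the sole certificate. Neither is a strategy whose output size is bounded by any function of the size of a smallest certificate.

### 2.2 Hypotheses of the Learning Algorithm

An annotation $\beta$ labels some kept nodes of $s$ by $0$ or $1$, giving a tree $s*\beta$. We abbreviate $s*[\varepsilon\mapsto1]$ by $\hat s$. An *$n$-state query* is a query $Q$ for which there is a complete deterministic tree automaton $A$ over $\Sigma\cup(\Sigma\times\{1\})$, with $n$ states, such that all valid trees $t$ satisfy

$$\nu\in Q(t)\iff A\text{ accepts }t*[\nu\mapsto1].$$

A strategy is lifted to positively annotated valid trees by the pruning function

$$p_\sigma(t*\beta)=\Big(\bigsqcup_{\nu\in dom(\beta)}\sigma(t,\nu)\Big)*\beta .$$

Here $\sqcup$ is the least upper bound for $\le$, and the empty bound is the hole $D(t)$. The function $p^{can}_\sigma$ is the restriction of $p_\sigma$ to trees with one annotation. An automaton *defines* a pruning function if, among the valid annotated trees whose nodes are flagged as kept or pruned, it accepts exactly the inputs flagged as the function prescribes. The function is then *regular*.

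Let $\mathcal L_Q$ be the set of valid trees annotated consistently with $Q$. The *target automaton* for a pruning function $p$ is the minimal deterministic automaton for $p(\mathcal L_Q)$. An automaton $B$ on annotated pruned trees defines a query $\mathcal Q_B$. It selects $\nu$ in $t$ if $B$ accepts some $s*\beta$ with $s\le t$ and $\beta(\nu)=1$.

**Definition 3** *A $\sigma$-hypothesis is a deterministic tree automaton $B$ whose language is contained in the image of $p_\sigma$. It is correct for $Q$ if $\mathcal Q_B=Q$. We denote by $\mathrm{cost}(Q,\sigma)$ the least number of states of a correct $\sigma$-hypothesis, or $\infty$ if there is none.*

If $\sigma$ stabilizes $Q$, the target automata for $p_\sigma$ and $p_\sigma^{can}$, when they exist, are correct $\sigma$-hypotheses. Lower bounds on the cost therefore apply to both.

The algorithm $p$-*stable*-$\mathcal{RPNI}_D$ receives a set $S^+$ of pruned positive examples and a set $S^-$ of unpruned negative examples.

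**Theorem 4 (Niehren et al., 2013, Theorem 26)** *Fix $D$ and a regular pruning function $p$. Every regular $p$-stable query has a characteristic sample whose cardinality is polynomial in the size of its target automaton. On every sample for the query that contains it, the algorithm returns the target automaton, in time polynomial in the size of the sample.*

The algorithm starts with one state for each subtree occurring in $S^+$. It merges states as long as the language stays within the image of $p$ and does not contradict $S^-$. Consequently, for $p=p_\sigma$ or $p=p_\sigma^{can}$, its output is a $\sigma$-hypothesis that agrees with $S^-$. The output is also *supported by $S^+$*, meaning that each state is reached by a subtree of a tree in $S^+$. Our lower bounds use no other property of the algorithm.

## 3. Upper Bounds for Aggressive Pruning

Let $A$ be an $n$-state automaton for $Q$, with state set $K$ and final states $K_f$. We write $A(u)$ for the state of $u$, and apply transitions elementwise to sets of states. For a positively annotated pruned tree $s$, let $R(s)$ be the set of states of its completions, where holes are filled without annotations. This set is nonempty, and

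$$R(f(s_1,\dots,s_k))=f(R(s_1),\dots,R(s_k)).$$

A kept node $y$ of $s$ is a *candidate* if its subtree contains no annotation. We write $s\setminus y$ for the result of replacing this subtree by its schema state.

A valid pruned tree $s$ with one annotation is a minimal certificate for the annotated node if and only if

$$R(s)\subseteq K_f\quad\text{and}\quad R(s\setminus y)\not\subseteq K_f\text{ for every candidate }y. \tag{1}$$

Indeed, a smaller certificate lies below some $s\setminus y$, which is then a certificate too. In particular, minimality does not depend on the completion from which $s$ was obtained.

### 3.1 Queries with Least Certificates

The Dedekind number $\psi(n)$ counts the antichains of subsets of an $n$-element set. Kleitman (1969) proved that $\log_2\psi(n)=(1+o(1))\binom{n}{\lfloor n/2\rfloor}$.

**Theorem 5** *Let $Q$ be an $n$-state query with least certificates, and let $\sigma=\sigma_Q$. The target automaton for $p^{can}_\sigma$ has at most $2|X|\,2^n\,\psi(n-1)$ states. The target automaton for $p_\sigma$ has at most $2|X|\,4^n\,2^{4^n}$ states.*

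**Proof** Minimal certificates are least, so $p_\sigma^{can}(\mathcal L_Q)$ consists of the valid trees with one annotation that satisfy (1). Put

$$\mathcal F(s)=\{R(s\setminus y)\mid y\text{ is a candidate of }s\}.$$

This family is empty for a hole. For $s=f(s_1,\dots,s_k)$, it consists of the sets

$$f(R(s_1),\dots,R(s_{i-1}),Z,R(s_{i+1}),\dots,R(s_k)),\qquad Z\in\mathcal F(s_i),$$

together with $R(D(s))$ if $s$ has no annotation. These expressions are monotone in $Z$. So only the inclusion-minimal members of the $\mathcal F(s_i)$ are needed to compute those of $\mathcal F(s)$.

A deterministic automaton can therefore maintain $D(s)$, the number of annotations (zero or one), $R(s)$, and the minimal members of $\mathcal F(s)$. These data decide (1). All members of $\mathcal F(s)$ contain the nonempty set $R(s)$, so there are at most $\psi(n-1)$ antichains for each value of $R(s)$. This gives the first bound.

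Now allow several annotations. Let $U(s)$ be the value of $R$ after erasing all annotations. Let $V(s)$ be the union of the values of $R$ obtained by retaining exactly one. The pair $(U,V)$ at a node is determined by its label and the pairs at its children.

The least upper bound of least certificates is the least common certificate of the annotated nodes. Hence a valid $s$ belongs to $p_\sigma(\mathcal L_Q)$ exactly when it satisfies (1) with $V$ in place of $R$. It suffices to maintain $D(s)$, whether $s$ is annotated, $(U(s),V(s))$, and the set of all pairs $(U(s\setminus y),V(s\setminus y))$. ■

### 3.2 Arbitrary Regular Queries

In general, a strategy must choose among several minimal certificates. A greedy choice from left to right gives almost the same bound.

**Theorem 6** *Every $n$-state query $Q$ has a maximal strategy $\sigma$ such that $p_\sigma$ and $p^{can}_\sigma$ are regular and*

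$$\mathrm{cost}(Q,\sigma)\le 2|X|\,2^n\,2^{n2^n}.$$

*If $Q$ has least certificates, this strategy is $\sigma_Q$.*

The proof is given in Appendix A.

## 4. A Criterion for Lower Bounds

We now isolate the argument shared by our two constructions. A *context* is a tree with designated leaves, called ports, into which trees can be plugged. It has one port unless stated otherwise.

**Definition 7** *Let $Q$ be a query that selects only roots. A test system of order $M$ for $Q$ consists of:*

- *a set $\mathcal S$ with $M$ elements, and a nonempty context $C_G$ for each $G\in\mathcal S$;*
- *for each nonempty $F\subseteq\mathcal S$, a context $U_F$ with one port for each $S\in F$;*
- *a nonempty context $w$ and a constant $z$.*

*For $\ell:F\to\{0,1,\dots\}$, let $u(F,\ell)$ be $U_F$ with $w^{\ell(S)}[z]$ plugged into port $S$. Every test document $t=C_G[u(F,\ell)]$ must satisfy:*

- (T1) *$t$ is valid and its root is selected;*
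- (T2) *if $G\notin F$, then $t$ is the only certificate for its root;*
- (T3) *if $G\in F$, then pruning the subtree at port $G$ yields a certificate.*

**Proposition 8** *Let $Q$ have a test system of order $M$, and let $\sigma$ stabilize $Q$ without being idle. Then $\mathrm{cost}(Q,\sigma)\ge2^M-2$. Every deterministic automaton defining $p_\sigma$ or $p_\sigma^{can}$ also has at least $2^M-2$ states.*

**Proof** Let $B$ be a correct $\sigma$-hypothesis. We first show that every test document $t=C_G[u(F,\ell)]$ satisfies

$$G\notin F\ \Longrightarrow\ B\text{ accepts }\hat t\ \Longrightarrow\ \sigma(t,\varepsilon)=t. \tag{2}$$

By (T1), $B$ accepts some $s*\beta$ with $s\le t$ and $\beta(\varepsilon)=1$. The annotation is positive and $\mathcal Q_B$ selects only roots, so $s*\beta=\hat s$. Correctness makes $s$ a certificate. If $G\notin F$, then $s=t$ by (T2). For the second implication, an accepted tree $\hat t$ is in the image of $p_\sigma$. It has no holes and $p_\sigma$ preserves annotations, so its only possible preimage is $\hat t$ itself.

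If instead $B$ defines one of the two pruning functions, we run it with all nodes flagged as kept. It then accepts $\hat t$ exactly when $\sigma(t,\varepsilon)=t$. By stability and (T2), property (2) holds in this case too.

Let $N$ be the number of states of $B$. Write $u(F,N)$ for the tree in which $\ell$ is constantly $N$. If $F$ is a nonempty proper subset of $\mathcal S$, this tree occurs in an accepted tree by (2), so $B$ assigns it a state.

Suppose that two different such subsets $F,F'$ receive the same state. By symmetry we may choose $G\in F\setminus F'$. Then $B$ accepts $\hat C_G[u(F',N)]$, and hence also $\hat C_G[u(F,N)]$.

Two of the trees $z,w[z],\dots,w^N[z]$ have the same state. So for some $\delta\ge1$, all trees $w^{N+j\delta}[z]$ with $j\ge0$ have the same state. Plugging them into port $G$ gives infinitely many accepted test documents. By (2), $\sigma$ leaves each of them unpruned. By (T3), they have certificates whose size does not depend on $j$. Thus $\sigma$ is idle, a contradiction. The $2^M-2$ subsets therefore receive distinct states. ■

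## 5. Queries with Costly Least Certificates

We define the queries sketched in the introduction, describe their certificates, and exhibit a test system.

### 5.1 Permutation Queries

The signature is $\Sigma_0=\{r^{(1)},a^{(1)},b^{(1)},g^{(2)},c^{(0)},d^{(1)},z^{(0)}\}$. The schema $D_0$ has final state $x_{root}$ and the rules

$$\begin{array}{lll}
c\to x_{sp} & a(x_{sp})\to x_{sp} & b(x_{sp})\to x_{sp}\\
z\to x_{num} & d(x_{num})\to x_{num} & g(x_{sp},x_{num})\to x_{sp}\\
r(x_{sp})\to x_{root}. &&
\end{array}$$

Below its root, a valid tree has a *spine* of nodes labeled $a$, $b$, or $g$, ending in $c$. The second subtree of each $g$-node is its *numeral*, of the form $d^j(z)$.

Let $n\ge4$, $m=\lfloor n/2\rfloor$, $K=\{0,\dots,n-1\}$, and $H=\{0,\dots,m-1\}$. Consider the permutations

$$\alpha=(0\ 1\ \cdots\ n{-}1),\qquad \tau=(0\ 1),\qquad \rho=(0\ \cdots\ m{-}1)(m\ \cdots\ n{-}1).$$

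The orbits of $\rho$ are $H$ and $K\setminus H$, and both have at least $m$ elements. We assign values in $K$ by

$$\begin{array}{ll}
val(c)=val(z)=0, & val(a(u))=\alpha(val(u)),\quad val(d(v))=\alpha(val(v)),\\
val(b(u))=\tau(val(u)), & val(g(u,v))=\rho^{\,val(v)}(val(u)).
\end{array}$$

The query $Q_n$ selects the root of $r(u)$ if $val(u)\in H$, and it selects no other node.

This is an $n$-state query. Its automaton has state set $K$ and final states $H$. It computes values and ignores annotations below the root. At the root it uses the rules $(r,1)(q)\to q$ and $r(q)\to n-1$.

In a valid tree $r(u)$, every inner spine node applies a permutation to the value of its first child. For a spine node $y$, let $H_y$ be the preimage of $H$ under the composition of the permutations strictly above $y$. Then $|H_y|=m$, and the root is selected exactly when the value at $y$ lies in $H_y$. We call a $g$-node $y$ *free* if $H_y$ is an orbit of $\rho$.

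**Example 1** *Let $n=4$. In $r(g(c,z))$, the $g$-node has $H_y=\{0,1\}$ and is free, and $r(g(c,x_{num}))$ is a certificate. The root of $r(a(g(c,z)))$ is selected too, but now $H_y=\{3,0\}$. Replacing $z$ by $d(z)$ changes the final value from $1$ to $2$, so this numeral must be kept.*

**Lemma 9** *The query $Q_n$ has least certificates. The least certificate of a selected root is obtained by pruning exactly the numerals of the free nodes.*

**Proof** Replace the numerals of all free nodes simultaneously by arbitrary numerals. We show from the top down that no set $H_y$ changes. At the top of the spine, this set is $H$. The set at the first child of $y$ is the preimage of $H_y$ under the permutation at $y$. If $y$ is not free, this permutation is unchanged. If $y$ is free, both the old and the new permutation are powers of $\rho$, and they preserve $H_y$. So the set at the leaf $c$ still contains $0$, and the stated pruning is a certificate.

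Conversely, suppose that a pruning of $t$ does not keep some leaf. Replacing that leaf in $t$ by any tree with the same schema state then gives a completion of the pruning.

Replacing $c$ by the trees $a^j(c)$ produces every value at its position, including rejected ones. So every certificate keeps $c$.

Now let $y$ be a $g$-node that is not free. Replacing the leaf of its numeral by the trees $d^j(z)$ makes the value at $y$ range over a whole orbit $O$ of $\rho$. Since $|O|\ge m=|H_y|$ and $O\ne H_y$, some value in $O$ is rejected. So every certificate keeps this leaf too.

The leaves just considered and their ancestors are exactly the nodes outside the numerals of free nodes. ■

We write $\sigma_n$ for the most aggressive stabilizing strategy $\sigma_{Q_n}$. Its pruning functions are regular by Theorem 6.

### 5.2 The Number of States

Let $\mathcal S$ be the set of $m$-element subsets of $K$ that contain $0$. Its cardinality is

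$$M_n=\binom{n-1}{\lfloor n/2\rfloor-1}=(1+o(1))\frac{2^n}{\sqrt{2\pi n}}.$$

Every permutation $\pi$ of $K$ is a product of $O(n^2)$ adjacent transpositions $\alpha^i\tau\alpha^{n-i}$. So it is computed by a chain $[\pi]$ of $O(n^3)$ nodes labeled $a$ or $b$. For each $S\in\mathcal S$, fix a permutation $\pi_S$ with $\pi_S(S)=H$. For $G,S\in\mathcal S$, define

$$C_G[u]=r([\pi_G](u)),\qquad \Gamma_S(u,v)=[\pi_S^{-1}]\big(g([\pi_S](u),v)\big).$$

The root of $C_G[u]$ is selected exactly when $val(u)\in G$.

**Lemma 10** *Let $u$ be obtained from $c$ by applying gadgets $\Gamma_{S_1},\dots,\Gamma_{S_k}$ in succession, all with numerals of value $0$. For every $G\in\mathcal S$, the root of $C_G[u]$ is selected. The $g$-node of the $i$-th gadget is free if and only if $S_i=G$.*

**Proof** Each gadget acts as the identity on values, so $val(u)=0\in G$. At the $g$-node $y$ of the $i$-th gadget we have $H_y=\pi_{S_i}(G)$. This set is an orbit of $\rho$ exactly when $G=S_i$ or $G=K\setminus S_i$. The second case is impossible, since both $G$ and $S_i$ contain $0$. ■

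**Theorem 11** *Let $\sigma$ be a strategy for $D_0$ that stabilizes $Q_n$ and is not idle. Then $\mathrm{cost}(Q_n,\sigma)\ge2^{M_n}-2$. The same bound holds for the number of states of any deterministic automaton defining $p_\sigma$ or $p_\sigma^{can}$.*

**Proof** Let $U_F$ apply to $c$ one gadget $\Gamma_S$ for each $S\in F$, in a fixed order, with ports in place of the numerals. Let $w$ be the chain $d^n$. Every numeral $w^j[z]$ has value $0$. By Lemmas 9 and 10, this is a test system of order $M_n$, and Proposition 8 applies. ■

**Corollary 12** *The maximum of $\log_2\mathrm{cost}(Q,\sigma_Q)$ over all $n$-state queries with schema $D_0$ and least certificates is*

$$(1+o(1))\,\frac{2^n}{\sqrt{2\pi n}}.$$

*The queries $Q_n$ attain this estimate, and the upper bound holds for every fixed schema.*

**Proof** Theorem 11 gives the lower bound. Theorem 5 and Kleitman's estimate give the upper bound, since $\log_2\psi(n-1)=(1+o(1))M_n$. ■

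## 6. Learning from Aggressively Pruned Samples

A large target automaton does not by itself require many examples, because one large document may supply many states. We now show that this does not help for $Q_n$.

### 6.1 The Number of Examples

**Lemma 13** *Let $B$ be a tree automaton, deterministic or not, that defines $Q_n$ and whose language is contained in the image of $p_{\sigma_n}$. Then $B$ accepts $\hat s$ if and only if $s$ is the least certificate of a selected root.*

**Proof** If $B$ accepts $\hat s$, then $s=\sigma_n(t,\varepsilon)$ for some valid $t$. Since $B$ defines $Q_n$, the root of $t$ is selected, so $s$ is its least certificate.

Conversely, let $s$ be the least certificate for the root of $t$. As $Q_n$ selects only roots, $B$ accepts some $\hat s'$ with $s'\le t$. By the first part, $s'$ is a minimal certificate. Hence $s'=s$. ■

**Theorem 14** *The following hold for all $n\ge4$.*

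1. *With the strategy $\mathit{id}$, the target automaton of $Q_n$ has at most $2n+1$ states, and the learning algorithm has a characteristic sample of cardinality polynomial in $n$.*
2. *Let $S^+\subseteq p_{\sigma_n}(\mathcal L_{Q_n})$ support a correct $\sigma_n$-hypothesis. Then the number of trees in $S^+$ with an annotated root is at least*
$$\frac{2^{M_n}-M_n-2}{2^n\,n!}=2^{(1-o(1))\,2^n/\sqrt{2\pi n}}.$$
*In particular, with $p_{\sigma_n}$ or $p_{\sigma_n}^{can}$, the learning algorithm needs this many examples before its output defines $Q_n$.*

**Proof** For the first claim, use $n$ states for spine values, $n$ for numeral values, and one final state. The schema $D_0$ and the regular function $p_{\mathit{id}}$ do not depend on $n$, so Theorem 4 applies.

For the second claim, let $B$ be the hypothesis. Define the *profile* of a tree $u$ by

$$\Pi(u)=\{G\in\mathcal S\mid B\text{ accepts }\hat C_G[u]\}.$$

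It depends only on the state that $B$ assigns to $u$. By Lemmas 9, 10, and 13, the tree $u(F,0)$ has profile $\mathcal S\setminus F$. There are $2^{M_n}-M_n-2$ nonempty sets $F$ for which this profile has at least two elements. Since $B$ is supported by $S^+$, each of these profiles belongs to a subtree $u$ of an example.

Such a subtree has schema state $x_{sp}$, because accepted trees are valid. So it is rooted on the spine of an example with an annotated root, and any holes in it replace numerals. In fact it has no holes. Otherwise, filling one hole in all ways while fixing the others would give $u$ at least $m$ values. All of them would lie in each $G\in\Pi(u)$, which leaves at most one choice of $G$.

It remains to count the profiles of the spine subtrees without holes in a single example. For such a subtree $u$ and a $g$-node $y$ in it, let $O_y$ be the set of values that $u$ takes when the numeral of $y$ varies. Let $\mathcal O(u)$ be the family of these sets. If $val(u)\in G$, then $y$ is free in $C_G[u]$ exactly when $O_y=G$. By Lemmas 9 and 13,

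$$\Pi(u)=\{G\in\mathcal S\mid val(u)\in G\text{ and }G\notin\mathcal O(u)\}.$$

So the profile is determined by the pair $(val(u),\mathcal O(u))$.

Moving one node up the spine applies a single permutation of $K$ to both components of this pair, and possibly adds one set to the family. Thus $|\mathcal O(u)|$ never decreases, and it takes at most $2^n$ values. While it stays constant, all pairs are images of one pair under permutations of $K$. One example therefore supplies at most $2^n n!$ of the required profiles, whatever its size. ■

For $n=10$ we have $M_n=126$, and the bound exceeds $10^{28}$. The unpruned target has at most $21$ states. Each counted example costs a positive annotation, so the bound also applies to the user's annotation effort.

### 6.2 Random Documents of Moderate Size

Exact identification is not the only obstacle. Choose $G,S_1,\dots,S_k$ independently and uniformly from $\mathcal S$. Let $u$ be obtained by applying $\Gamma_{S_1},\dots,\Gamma_{S_k}$ to $c$, with all numerals equal to $z$. The document $t=C_G[u]$ has $O(kn^3)$ nodes, and its root is selected.

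**Theorem 15** *Let $B$ be a $\sigma_n$-hypothesis with $N$ states that does not select the root of every valid tree. For every $k\ge1$,*

$$\Pr[\mathcal Q_B(t)=Q_n(t)]\le\frac{k}{M_n}+\frac{\ln(N+1)}{k}.$$

**Proof** If $B$ accepts $\hat s$, then $s=\sigma_n(t',\varepsilon)$ for some valid $t'$. So $s$ is either a least certificate or the path-only pruning $r(x_{sp})$. The latter is excluded, since $B$ would then select every root.

By Lemmas 9 and 10, this has two consequences. First, if $B$ accepts $\hat t$, then $G\notin\{S_1,\dots,S_k\}$. Second, if $G\notin\{S_1,\dots,S_k\}$ and $\mathcal Q_B(t)=\{\varepsilon\}$, then $B$ accepts $\hat t$. The probability that $G\in\{S_1,\dots,S_k\}$ is at most $k/M_n$. It remains to bound the probability that $\hat t$ is accepted.

For a state $q$, let $\lambda_q$ be the probability that $u$ reaches $q$. Let $Y_q$ be the set of $G'\in\mathcal S$ for which $\hat C_{G'}$ leads from $q$ to acceptance, and put $\eta_q=|Y_q|/M_n$. If $u$ reaches $q$, then no $S_i$ belongs to $Y_q$, by the first consequence. Hence

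$$\lambda_q\le(1-\eta_q)^k\le e^{-k\eta_q}.$$

Since $G$ is independent of $u$, the probability of acceptance is

$$\sum_q\lambda_q\eta_q\le\frac1k\sum_{q:\lambda_q>0}\lambda_q\ln\frac1{\lambda_q}\le\frac{\ln(N+1)}k .$$

The last step bounds the entropy of a distribution on the $N$ states and one further outcome for a missing run. ■

Take $k=n^2$, so that documents have $O(n^5)$ nodes. Run the learning algorithm with $p_{\sigma_n}$ on any sample for $Q_n$ that has $2^{o(n^2)}$ nodes in total and includes a negatively annotated root. Its output is correct on a fresh random document with probability tending to zero.

### 6.3 Nondeterministic Hypotheses

Giving up determinism does not restore polynomial size. This follows from a standard fooling set argument.

**Proposition 16** *Every automaton $B$ as in Lemma 13 has at least $M_n$ states.*

**Proof** For each $S\in\mathcal S$, the automaton accepts $\hat C_S[\Gamma_S(c,x_{num})]$. Fix an accepting run and consider its state at the top of the gadget. If two different sets $S$ and $G$ shared this state, $B$ would accept $\hat C_G[\Gamma_S(c,x_{num})]$. But the completions of $\Gamma_S(c,x_{num})$ take all values in $S$, and $S\not\subseteq G$. So $B$ would select a root that $Q_n$ rejects. ■

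## 7. Aggressive Pruning for XPath Queries

We finally measure the cost against the length of a query expression. By *downward XPath* we mean paths with child and descendant axes, label tests, and nested filters with `and`, `or`, and `not`. Expressions are evaluated on ranked trees, and each label counts as one symbol.

**Theorem 17** *The following bounds hold for downward XPath.*

1. *Every query of length $\ell$ has a maximal strategy, with regular pruning functions, whose cost is at most $|X|\cdot2^{2^{2^{O(\ell)}}}$.*
2. *For each $k\ge2$, there are a signature with $O(k)$ symbols, a four-state schema, and a query of length $O(k)$ such that every stabilizing strategy for this schema that is not idle has cost at least $2^{2^{2^k-k-1}}-2$.*

**Proof** For the upper bound, append a test for the annotation to the main path. A bottom-up automaton can record which filters and path suffixes hold at the current node, and which hold at some descendant. This usual construction has $2^{O(\ell)}$ states, and Theorem 6 applies.

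For the lower bound, consider the following schema, where $1\le i\le k$ and $x_{root}$ is final:

$$\begin{array}{l}
c,\ \mathit{bad},\ v(x_{code}),\ v_i(x_{code})\ \to\ x_{code}\\
z,\ d(x_{opt}),\ o_i(x_{opt})\ \to\ x_{opt}\\
h(x_{opt}),\ e(x_{code},x_{body}),\ f(x_{code},x_{body}),\ g(x_{body},x_{body})\ \to\ x_{body}\\
r(x_{body})\ \to\ x_{root}.
\end{array}$$

Let `μ` be the conjunction, over $1\le i\le k$, of the filters

```
(v//v_i and .//o_i) or (not(v//v_i) and not(.//o_i))
```

It says that the same indices occur on the labels $v_i$ below the $v$-child and on the labels $o_i$ below the current node. Our query, of length $O(k)$, is

```
/r[not(.//bad) and (not(.//e[μ]) or .//f[μ])]
```

Let $W$ be the set of nonempty subsets of $\{1,\dots,k\}$. Encode $I=\{i_1<\dots<i_j\}\in W$ by $\langle I\rangle=v(v_{i_1}(\cdots v_{i_j}(c)\cdots))$. Let $\mathcal S$ now consist of the subsets of $W$ with $m=2^{k-1}$ elements. Its cardinality $M$ is a largest binomial coefficient of order $2^k-1$, so $M\ge2^{2^k-k-1}$. For $S=\{I_1,\dots,I_m\}\in\mathcal S$, put

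$$E_S[\cdot]=e(\langle I_1\rangle,\cdots e(\langle I_m\rangle,h(\cdot))\cdots),$$

$$C_S[\cdot]=r\big(f(\langle I_1\rangle,\cdots f(\langle I_m\rangle,\cdot)\cdots)\big).$$

Let $U_F$ join the blocks $E_S$, for $S\in F$, by $g$-nodes. Let $w$ be a single $d$-node. We verify that this is a test system.

A test document contains neither $\mathit{bad}$ nor any $o_i$, and all its codes denote nonempty sets. So no $e$-node satisfies `μ`, and (T1) holds.

Now replace the contents of one port $S$ by any tree with state $x_{opt}$. Let $I$ be the set of indices of the labels $o_i$ in that tree. The $e$-nodes of the other blocks still fail `μ`. Some $e$-node of block $S$ satisfies it exactly when $I\in S$, and some $f$-node satisfies it exactly when $I\in G$. So the root is rejected exactly when $I\in S\setminus G$. For $S=G$ this never happens, which proves (T3).

If $G\notin F$, then $S\setminus G$ is nonempty for every $S\in F$, as both sets have $m$ elements. Each leaf $z$ can therefore be replaced so that the root is rejected. The same holds for each leaf $c$, which can be replaced by $\mathit{bad}$. Every certificate thus keeps all leaves, and hence the whole document. This proves (T2), and Proposition 8 gives the bound. ■

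## 8. Conclusion and Future Work

Stability says that pruning loses no information about selection. It does not bound the effort of recognizing what pruning leaves behind. For hypotheses that accept only pruned trees, removing all irrelevant nodes can cost two exponentials in the number of states of the query, and three in the length of a downward XPath expression. For the queries $Q_n$, every stabilizing strategy for their schema either pays the full price in states or is idle.

This also constrains the learning of pruning strategies. Suppose a user marks exactly the relevant nodes for $Q_n$. Any deterministic automaton that reproduces these markings is doubly exponential in $n$, regardless of how it is inferred.

Two questions remain. For queries without least certificates, the worst-case logarithm of the cost under the best maximal strategy lies between $\Omega(2^n/\sqrt n)$ and $O(n2^n)$, and we do not know its exact order. It would also be useful to characterize the XPath fragments for which maximal pruning has only polynomial overhead.

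## Appendix A. Remaining Proof

**Proof of Theorem 6** We use the notation of Section 3. Let $u=f(u_1,\dots,u_k)$ be a tree without holes for which $D(u)$ is defined. It may carry one annotation, which is positive. Let $G\subseteq K$ contain $A(u)$. We define a pruning $cut(u,G)$ as follows.

If $u$ has no annotation and $R(D(u))\subseteq G$, the result is the hole $D(u)$. Otherwise it is $f(s_1,\dots,s_k)$, where from left to right we set $s_i=cut(u_i,G_i)$ and

$$G_i=\big\{q\ \big|\ f\big(R(s_1),\dots,R(s_{i-1}),\{q\},\{A(u_{i+1})\},\dots,\{A(u_k)\}\big)\subseteq G\big\}. \tag{3}$$

*Maximality.* We show by induction that $s=cut(u,G)$ is well defined, that $R(s)\subseteq G$, and that $R(s\setminus y)\not\subseteq G$ for every candidate $y$. This is immediate when $s$ is a hole or a constant.

Otherwise, $A(u)\in G$ gives $A(u_1)\in G_1$. Each inclusion $R(s_i)\subseteq G_i$ with $i<k$ gives $A(u_{i+1})\in G_{i+1}$, and the one with $i=k$ gives $R(s)\subseteq G$.

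If the root is a candidate, then $R(D(u))\not\subseteq G$, since the root was kept. For a candidate $y$ in $s_i$, induction provides a state in $R(s_i\setminus y)$ outside $G_i$. Since $A(u_j)\in R(s_j)$ for all $j>i$, equation (3) shows that $R(s\setminus y)\not\subseteq G$.

At selected nodes, let $\sigma(t,\nu)$ be $cut(t*[\nu\mapsto1],K_f)$ with the annotation erased. Elsewhere use $\textit{path-only}_D$. By (1), this strategy is maximal. It equals $\sigma_Q$ if least certificates exist.

*Regularity.* The recursion associates with each visited node a set $G$, the set $R$ of the result, and the states of $A$ and $D$. These labels range over a finite set and are characterized by local conditions. So the relation "$\sigma(t,\nu)$ keeps $y$" is definable in monadic second-order logic. The function $p_\sigma$ keeps $y$ exactly when this relation holds for some annotated $\nu$. Definable languages of finite trees are regular (Thatcher and Wright, 1968), so both pruning functions are regular.

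*Size.* For a pruned tree $s$ with at most one annotation, put

$$T(s)=\{(A(u),G)\mid cut(u,G)=s\}\subseteq K\times2^K .$$

For a hole $x$, this set consists of the pairs $(q,G)$ with $q\in R(x)\subseteq G$. For $s=f(s_1,\dots,s_k)$, it contains $(q,G)$ exactly when the following conditions hold:

- $q\in G$;
- $s$ contains an annotation, or $R(D(s))\not\subseteq G$;
- there is a rule $f(q_1,\dots,q_k)\to q$ with $(q_i,G_i)\in T(s_i)$ for all $i$, where $G_i$ is given by (3) with $q_j$ in place of $A(u_j)$.

These conditions are necessary by the definition of $cut$. They are sufficient because the witnesses $u_i$ can be chosen independently.

A deterministic automaton can therefore maintain $D(s)$, the number of annotations, $R(s)$, and $T(s)$. It accepts if $s$ is valid, has one annotation, and $T(s)$ contains a pair $(q,K_f)$. This automaton recognizes $p_\sigma^{can}(\mathcal L_Q)$, so it is a correct $\sigma$-hypothesis. It has at most $2|X|\,2^n\,2^{n2^n}$ states. ■
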